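# Linear-Size Candidate Pools and Iteration Bounds for Elastic I-optimal Design of Polynomial Generalized Linear Models in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal designs for generalized linear models (GLMs) are usually computed by choosing a candidate pool and moving its points into the design one at a time. This work bounds the size of the pool and the number of moves when the linear predictor is a polynomial of degree at most $m$ on an arbitrary compact region of $\mathbb R^d$. Let $l(m)$ be the number of parameters of the full model of that degree.

We prove that the sequential algorithm for Elastic I-optimality, with accurately re-optimized weights and no points discarded, certifies efficiency $1-\varepsilon$ after adding at most $(1560d^2/\varepsilon)^d\,l(m)$ points. The bound holds for every link, coefficient vector, prediction measure and starting set. We also show that one pool of $O(\varepsilon^{-d/2}l(m))$ points serves all logistic and Poisson models whose linear predictor varies by at most $L$, with a constant depending only on $d$ and $L$. This order is optimal for $m\ge2$ on every region of positive volume. When $d$ grows, the algorithm can need $2^{c\sqrt d}$ iterations.

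The upper bounds follow from a new interpolation theorem. That theorem also shows that every compact set has optimal polynomial meshes.

*Keywords:* Candidate pool; Iteration complexity; Polynomial mesh; Sequential algorithm

## 1 Introduction

Generalized linear models describe binary, count and continuous responses within one framework. Their optimal designs are rarely available in closed form, so the cost of computing a design is a basic part of the theory.

Let $\boldsymbol x$ range over a nonempty compact region $\Omega\subset\mathbb R^d$. The mean response is $h^{-1}(\eta(\boldsymbol x))$, where $h$ is the link, $\eta=\boldsymbol\beta^T\boldsymbol g$ and $\boldsymbol g=[g_1,\dots,g_l]^T$. Throughout, the $g_i$ are polynomials of total degree at most $m$, with $m\ge1$. A design $\xi$ with points $\boldsymbol x_i$ and weights $\lambda_i$ has information matrix
$$
\mathsf I(\xi,\boldsymbol\beta)=\sum_i\lambda_i\,w(\boldsymbol x_i)\,\boldsymbol g(\boldsymbol x_i)\boldsymbol g(\boldsymbol x_i)^T .
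$$
The GLM weight $w$ is a function of $\eta$, and is assumed positive and continuous on $\Omega$.

Li and Deng (2018) study Elastic I-optimality (EI-optimality), which averages the prediction variance against a measure chosen by the experimenter. Their algorithm adds the most sensitive candidate point and then re-optimizes all weights. It descends from Wynn (1970) and Fedorov (1972), and is related to the methods of Yang, Biedermann and Tang (2013) and Schmid et al. (2026). Li and Deng prove convergence on a finite pool, without a rate. They also observe that a coarse grid can do almost as well as a very fine one. Two questions remain: how many iterations are needed, and how many candidates?

For the first question, Khachiyan (1996) gives polynomial bounds under D-optimality, and Ahipaşaoğlu (2015) analyzes different weight updates under A-optimality. General bounds for algorithms that re-optimize all weights (Jaggi, 2013) involve a curvature constant. For the EI criterion, that constant depends on the conditioning of the problem.

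The second question contains a problem of approximation theory. A *polynomial mesh* is a finite subset of $\Omega$ on which every polynomial of degree at most $m$ attains a fixed fraction of its supremum norm (Calvi and Levenberg, 2008). Meshes of $O(m^d)$ points are called optimal. Kroó (2011) conjectured that they exist on all convex bodies, and Dai and Prymak (2024) proved this. Other classes of domains are treated by Piazzon (2016), and Bos, Piazzon and Vianello (2020) use meshes to construct nearly G-optimal designs. For general compact sets, the best bound known to us is $O((m\log m)^d)$ (Bloom et al., 2012).

For fixed $d$, this work answers both questions with no condition on the shape of $\Omega$. The results are:

1. At a fixed efficiency, the number of iterations is at most linear in the number of parameters of the full polynomial model. The constant does not depend on the region, pool, link, coefficients or prediction measure (Theorem 2).
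2. One pool of linear size serves all models of bounded steepness at once (Theorem 3). On regions of positive volume and for $m\ge2$, its size has the optimal order in $m$ and $\varepsilon$ (Theorem 4).
3. Every compact subset of $\mathbb R^d$ or $\mathbb C^d$ has optimal polynomial meshes (Corollary 1).
4. No iteration bound polynomial in $d$ is possible, even at efficiency $0.7$ (Theorem 5).

The upper bounds have a common source. Each point added by the algorithm maximizes a weighted polynomial that is smaller at all earlier points. We show that arbitrary data at such points can be interpolated by a polynomial whose degree is larger only by a constant factor. Counting dimensions then bounds the number of points.

Section 2 recalls the criterion and defines these sequences of points, and Section 3 bounds their length. Section 4 treats the algorithm and the pools. Section 5 gives lower bounds, and Section 6 discusses limitations. Proofs are collected in the Appendix.

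## 2 The EI-Optimality Criterion and Peak Sequences

For a probability measure $F$ on $\Omega$ and a nonsingular design $\xi$, the criterion is
$$
\mathrm{EI}(\xi)=\operatorname{tr}\big(\mathsf A\,\mathsf I(\xi)^{-1}\big),\qquad
\mathsf A=\int_\Omega \boldsymbol g\boldsymbol g^T\Big[\frac{\mathrm dh^{-1}}{\mathrm d\eta}\Big]^2\mathrm dF ,
$$
where $\boldsymbol\beta$ is suppressed and $\mathsf A\neq0$. The efficiency of $\xi$ is $\inf_{\xi'}\mathrm{EI}(\xi')/\mathrm{EI}(\xi)$. Its sensitivity function is
$$
s(\boldsymbol x,\xi)=w(\boldsymbol x)\,\boldsymbol g(\boldsymbol x)^T\mathsf I(\xi)^{-1}\mathsf A\,\mathsf I(\xi)^{-1}\boldsymbol g(\boldsymbol x).
$$
Relative to designs on a pool $\mathcal C$, the efficiency is at least $\mathrm{EI}(\xi)/\max_{\mathcal C}s(\cdot,\xi)$ (Li and Deng, 2018, Theorem 4).

**Definition 1.** Let $\mathcal K$ be a family of nonnegative continuous functions on $\Omega$, and let $0<\varepsilon<1$. Points $\boldsymbol x_1,\dots,\boldsymbol x_N\in\Omega$ form an **$\varepsilon$-peak sequence** for $\mathcal K$ if there are $s_1,\dots,s_N\in\mathcal K$ with
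$$
s_j(\boldsymbol x_j)=\max_\Omega s_j>0,\qquad s_j(\boldsymbol x_i)\le(1-\varepsilon)\,s_j(\boldsymbol x_j)\quad(i<j).
$$

Results that cover many coefficient vectors at once need a bound on how fast the weight can change.

**Definition 2.** Let $L\ge2$. The class $\mathcal M(m,L)$ of models with **steepness at most $L$** consists of the models of degree at most $m$ for which $w=W(\eta)$, where $W$ is positive and twice continuously differentiable on an interval $J\supset\eta(\Omega)$ of length $R>0$, and
$$
R\,|(\log W)'|\le L,\qquad R^2(\log W)''\ge-L^2\qquad\text{on }J .
$$

Linear models belong to every such class. Logistic regression has $W=e^\eta/(1+e^\eta)^2$, and Poisson regression with the log link has $W=e^\eta$. Both belong to $\mathcal M(m,L)$ whenever $\max_\Omega\eta-\min_\Omega\eta\le L$.

Two convex cones will be used. In both, $f$ ranges over polynomials of degree at most $2m$ that are nonnegative on $\Omega$.

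- $\mathcal K_w$ consists of the functions $wf$, for one fixed weight $w$.
- $\mathcal K_L$ consists of the finite sums of functions $wf$, where each term may take its weight from a different model in $\mathcal M(m,L)$.

## 3 The Length of Peak Sequences

For $S\subset\mathbb C^d$, let $l_S(k)$ be the dimension of the space of polynomials of degree at most $k$ restricted to $S$. For real sets it does not matter whether real or complex coefficients are used. Write $l(m)=l_\Omega(m)$. This is the number of parameters of the full model of degree $m$, and it equals $\binom{m+d}{d}$ when $\Omega$ has positive volume. The letter $C$ denotes absolute constants.

### 3.1 An Interpolation Theorem

The first lemma is a known property of Hilbert functions; see Nie and Wang (2015). Its short proof is included.

**Lemma 1.** For $S\subset\mathbb C^d$ and integers $k'\ge k\ge1$, we have $l_S(k')\le(k'/k)^d\,l_S(k)$.

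The next lemma turns a comparison of ranks into a comparison of leverages. Choosing weights through a log-determinant is an idea used by Barthe (1998) and Forster (2002). Here it is applied to two spaces at once.

**Lemma 2.** Let $U,U'$ be nonzero subspaces of $\mathbb C^N$. For $S\subset\{1,\dots,N\}$, let $r(S)$ and $r'(S)$ be the dimensions of their projections onto the coordinates in $S$. Suppose that $r(\{j\})=1$ for all $j$ and $r'(S)\le3r(S)$ for all $S$. Then there is a positive diagonal matrix $\mathsf D$ such that the orthogonal projections $\Pi,\Pi'$ onto $\mathsf DU,\mathsf DU'$ satisfy $\Pi'_{jj}\le4\Pi_{jj}$ for every $j$.

Define the angle between nonzero complex vectors $u,v$ as $\arccos\big(|\langle u,v\rangle|/(\|u\|\|v\|)\big)$. It is a metric on complex lines. The following lemma uses the method of singular weights of Bombieri (1970) and Demailly (1992).

**Lemma 3.** Let $G:\mathbb C^d\to\mathbb C^r$ be a polynomial map of degree at most $M$, where $M\ge1$. Suppose that $G(\boldsymbol x_1),\dots,G(\boldsymbol x_N)$ are nonzero and have pairwise angles greater than $1/4$. Then arbitrary values at $\boldsymbol x_1,\dots,\boldsymbol x_N$ can be interpolated by a polynomial of degree at most $65dM$.

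These lemmas give the main tool of the paper.

**Theorem 1 (Interpolation at peak points).** Let $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb C^d$ and $a_1,\dots,a_N>0$. Suppose that polynomials $f_1,\dots,f_N$ of degree at most $k$, where $k\ge1$, satisfy
$$
a_j|f_j(\boldsymbol x_j)|=1,\qquad a_i|f_j(\boldsymbol x_i)|\le1\ \text{ for all }i,\qquad a_i|f_j(\boldsymbol x_i)|\le\tfrac14\ \text{ for }i<j .
$$
Then arbitrary values at these points can be interpolated by a polynomial of degree at most $130d^2k$. In particular, $N\le l_S(130d^2k)$ for every set $S$ containing them.

The proof multiplies a reproducing kernel by a bounded polynomial. This is the device behind the Lu–Hahn comparison of the Bergman and Carathéodory metrics (Hahn, 1978). For polynomials the multiplication raises the degree, and Lemma 2 controls the resulting loss at every point.

**Corollary 1 (Optimal meshes).** Let $\Omega$ be any nonempty compact subset of $\mathbb R^d$ or $\mathbb C^d$, and let $m\ge1$. There is a set $\mathcal C\subset\Omega$ with $|\mathcal C|\le(130d^2)^d\,l(m)$ such that
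$$
\max_\Omega|f|\le4\max_{\mathcal C}|f|
$$
for every polynomial $f$ of degree at most $m$.

Every mesh has at least $l(m)$ points, so this size is optimal up to a factor depending only on $d$.

### 3.2 Peak Sequences for GLMs

Two univariate constructions connect Theorem 1 with Definition 1. The first is the Fejér kernel. The second is a fast decreasing polynomial of the kind studied by Ivanov and Totik (1990).

**Lemma 4.** For each integer $n\ge2$ there is a polynomial $\varphi_n$ of degree $n-1$ such that $\varphi_n(0)=1$ and
$$
0\le\varphi_n(t)\le\frac1{1+n^2t/\pi^2},\qquad 0\le t\le1 .
$$

**Lemma 5.** Let $L\ge2$, and let $u$ be twice continuously differentiable on an interval $J_0$ with $0\in J_0\subset[-1,1]$. Suppose that $u(0)=0$, $|u'|\le L$ and $u''\ge-L^2$. Then there is a polynomial $q$ of degree at most $CL\log L$ with $q(0)=1$ and $0\le q\le e^u$ on $J_0$.

**Proposition 1.** Let $\Omega\subset\mathbb R^d$ be compact and $0<\varepsilon<1$.

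(i) Every $\varepsilon$-peak sequence for $\mathcal K_w$ has length at most $(780d^2/\varepsilon)^d\,l(m)$.

(ii) Every $\varepsilon$-peak sequence for $\mathcal K_L$ has length at most $\big(Cd^2L\log L/\sqrt\varepsilon\big)^d\,l(m)$.

The square root in (ii) comes from the same second-order effect that Bos, Piazzon and Vianello (2020) use on particular domains.

## 4 The Sequential Algorithm and Its Candidate Pool

### 4.1 Number of Iterations

The procedure below is Algorithm 2 of Li and Deng (2018), with no cap on the iterations and with an explicit accuracy requirement on the weights. The pool $\mathcal C$ can be any compact subset of $\Omega$, including $\Omega$ itself.

**Algorithm 1.**

1. Choose a finite set $\mathcal X^0\subset\mathcal C$ that supports a nonsingular design. Set $r=0$.
2. Find a nonsingular design $\xi^r$ on $\mathcal X^r$, with zero weights allowed, such that
$$
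\mathrm{EI}(\xi^r)\ge(1-\varepsilon/2)\max_{\mathcal X^r}s(\cdot,\xi^r).
$$
3. Stop if $\mathrm{EI}(\xi^r)\ge(1-\varepsilon)\max_{\mathcal C}s(\cdot,\xi^r)$.
4. Otherwise add a maximizer of $s(\cdot,\xi^r)$ over $\mathcal C$ to form $\mathcal X^{r+1}$. Increase $r$ by one and return to Step 2.

When $\mathsf A$ is positive definite, optimal weights satisfy Step 2 by the equivalence theorem, and so do sufficiently accurate approximations. On stopping, the design has efficiency at least $1-\varepsilon$ relative to $\mathcal C$.

**Theorem 2 (Iteration bound).** Let the basis functions be polynomials of degree at most $m$ in $d$ variables, and let $0<\varepsilon<1$.

(i) For every compact pool, link, coefficient vector, measure $F$ and starting set, Algorithm 1 stops after adding at most
$$
\big(1560\,d^2/\varepsilon\big)^d\,l(m)
$$
points.

(ii) Suppose that $\mathrm{EI}$ and $s$ are replaced by their weighted averages over finitely many models in $\mathcal M(m,L)$. Then at most $\big(Cd^2L\log L/\sqrt\varepsilon\big)^d\,l(m)$ points are added, whatever the number of models.

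**Remark 1.** Part (i) uses only that the sensitivity has the form $w\,\boldsymbol g^T\mathsf N\boldsymbol g$ with $\mathsf N$ positive semidefinite. It therefore also holds for D-optimality and for $\Phi_p$-optimality with $0<p<\infty$.

### 4.2 Universal Candidate Pools

**Theorem 3 (Universal pool).** Let $\Omega\subset\mathbb R^d$ be compact and $0<\varepsilon<1$.

(i) For every $m\ge1$ and $L\ge2$ there is a pool $\mathcal C\subset\Omega$ with
$$
|\mathcal C|\le\big(Cd^2L\log L/\sqrt\varepsilon\big)^d\,l(m)
$$
that has the following property. For each design $\xi$ on $\Omega$ there is one design $\xi'$ on $\mathcal C$ such that
$$
\mathsf I(\xi',\boldsymbol\beta)\succeq(1-\varepsilon)\,\mathsf I(\xi,\boldsymbol\beta)\tag{1}
$$
holds simultaneously for all models in $\mathcal M(m,L)$.

(ii) For any single model of degree at most $m$, with no restriction on its steepness, the same property holds for a pool of at most $(780d^2/\varepsilon)^d\,l(m)$ points.

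Inequality (1) gives $\mathrm{EI}(\xi')\le\mathrm{EI}(\xi)/(1-\varepsilon)$ for every $F$, and the same bound for every $\Phi_p$ criterion. In (i), the design $\xi'$ does not depend on the model. The guarantee therefore extends to Bayesian averages of these criteria and to maximin efficiency over any part of $\mathcal M(m,L)$.

## 5 Lower Bounds

### 5.1 Size of the Pool

**Theorem 4.** Let $\Omega\subset\mathbb R^d$ be compact, with positive volume and diameter $\Delta$. Let $\rho$ be its volume divided by that of a ball of radius $\Delta$. Let $m\ge2$, and let $\mathcal C\subset\Omega$ be finite.

(i) Let $\varepsilon\le1/2$, and consider the full linear model of degree $m$. Suppose that, for every $F$ with $\mathsf A$ positive definite, $\mathcal C$ supports a design of efficiency at least $1-\varepsilon$ relative to $\Omega$. Then
$$
|\mathcal C|\ge\rho\Big(\frac{m}{9\sqrt\varepsilon}\Big)^d .
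$$

(ii) Let $\varepsilon\le1/(81d)$. If $\mathcal C$ has the property in Theorem 3(i), even for the logistic models alone, then
$$
|\mathcal C|\ge\rho\Big(\frac{mL}{26\sqrt{d\varepsilon}}\Big)^d .
$$

Thus, for a fixed region of positive volume and fixed $L$, the smallest universal pool has size of exact order $(m/\sqrt\varepsilon)^d$ for $m\ge2$ and $\varepsilon\le1/2$. For small $\varepsilon$, its dependence on $L$ is determined up to the factor $(\log L)^d$.

### 5.2 Number of Iterations

**Remark 2.** The linear dependence on $l(m)$ in Theorem 2 cannot be improved. Let $\mathcal C=\Omega$ have interior, use the full model with $\mathsf A$ positive definite, and place $\mathcal X^0$ in a small ball. After at most $l-2$ additions, some unit vector $\boldsymbol u$ makes $\boldsymbol u^T\boldsymbol g$ vanish at the added points and at the center of the ball. Hence $\boldsymbol u^T\mathsf I\boldsymbol u$, and with it the efficiency, tends uniformly to zero with the radius. For a small enough ball, at least $l-1$ additions are needed.

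The dependence on $d$ cannot be made polynomial.

**Theorem 5.** There is $c>0$ with the following property. For all large $d$, there are a finite pool in $\mathbb R^d$, a starting set of $d+1$ points, and a uniform measure $F$ on an ellipsoid such that, in the linear model with $\boldsymbol g(\boldsymbol x)=\boldsymbol x$, Algorithm 1 with optimal weights and $\varepsilon\le0.3$ runs for at least $2^{c\sqrt d}$ iterations with efficiency below $0.7$. This holds however ties are broken.

When $\mathsf A$ is nearly of rank one, the algorithm behaves like Kelley's cutting-plane method. The classical exponential example for that method (Nesterov, 2004, Section 3.3) relies on choosing badly among nonunique solutions. That choice is unavailable here, because a positive definite $\mathsf A$ determines the sensitivity function. The proof instead builds a binary counter, in the spirit of Klee and Minty (1972), and protects its state with an error-correcting code.

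## 6 Discussion

With a fixed number of explanatory variables, the number of points that the sequential algorithm adds is governed by the number of parameters and the required efficiency. Irregular regions, large coefficients and ill-conditioned prediction measures do not change the bound. The same counting argument shows that the candidate pool can be chosen before the criterion, the prediction measure and the coefficients, provided that the steepness is bounded.

Several limitations should be noted. The constants are too large to prescribe pool sizes in practice, and the proof of Theorem 3 does not give a fast construction on a continuous region. Theorem 2 counts added points, and does not count the work of updating weights. It also does not cover variants that discard points.

Two gaps remain. One is the factor $(\log L)^d$ between Theorems 3 and 4. The other concerns $d$: at a fixed $\varepsilon\le0.3$, the worst-case number of iterations per parameter is shown only to lie between $2^{c\sqrt d}$ and $d^{O(d)}$.

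## Appendix

**Proof of Lemma 1**

Fix a monomial order that refines total degree. Call a monomial *standard* if its restriction to $S$ is not a linear combination of restrictions of smaller monomials. There are $l_S(k)$ standard monomials of degree at most $k$. Every multiple of a nonstandard monomial is nonstandard.

Let $B_k$ be the set of nonnegative integer vectors $(\alpha_0,\dots,\alpha_d)$ with sum $k$ for which $x_1^{\alpha_1}\cdots x_d^{\alpha_d}$ is standard. Lowering a positive coordinate of an element of $B_{k+1}$ gives an element of $B_k$. Hence
$$
(k+1)\,l_S(k+1)=\sum_{\alpha\in B_{k+1}}\sum_{i=0}^d\alpha_i\le\sum_{\gamma\in B_k}\sum_{i=0}^d(\gamma_i+1)=(k+d+1)\,l_S(k).
$$
Iterating gives
$$
l_S(k')\le l_S(k)\prod_{i=1}^d\frac{k'+i}{k+i}\le\Big(\frac{k'}k\Big)^dl_S(k).\qquad\blacksquare
$$

**Proof of Lemma 2**

Let the columns of $\mathsf B$ and $\mathsf B'$ be bases of $U$ and $U'$. For $t\in[0,\infty)^N$, put $\mathsf E_t=\operatorname{diag}(e^{t_j})$ and
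$$
H(t)=4\log\det(\mathsf B^*\mathsf E_t\mathsf B)-\log\det(\mathsf B'^*\mathsf E_t\mathsf B').
$$
By the Cauchy–Binet formula, $\log\det(\mathsf B^*\mathsf E_t\mathsf B)$ differs by a bounded amount from the maximum of $\sum_{j\in S}t_j$ over the sets $S$ that index a basis of the rows of $\mathsf B$. This maximum equals
$$
\int_0^\infty r(\{j:t_j>y\})\,\mathrm dy .
$$
Indeed, a basis has at most $r(\{j:t_j>y\})$ indices with $t_j>y$. Choosing independent rows greedily, in decreasing order of $t_j$, attains this number for every $y$.

The same argument applies to $\mathsf B'$. Since $4r(S)-r'(S)\ge1$ for nonempty $S$, we obtain $H(t)\ge\max_jt_j-O(1)$. Thus $H$ has a minimizer on $[0,\infty)^N$, and all its partial derivatives there are nonnegative. With $\mathsf D=\mathsf E_t^{1/2}$, the $j$th partial derivative is $4\Pi_{jj}-\Pi'_{jj}$. $\blacksquare$

**Proof of Lemma 3**

We use Theorem 4.4.2 of Hörmander (1990). If $\psi$ is plurisubharmonic on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\psi}<\infty$, then $\bar\partial v=\alpha$ has a locally square integrable solution with
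$$
\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\psi}.\tag{2}
$$

*Step 1: separation.* Append the coordinates $\sigma,\sigma z_1,\dots,\sigma z_d$ to $G$, with $\sigma>0$ so small that the pairwise angles still exceed $1/4$. Now $G$ has no zeros, and $G(z)$ is parallel to $G(\boldsymbol x_j)$ only for $z=\boldsymbol x_j$.

Put $u_j=G(\boldsymbol x_j)/\|G(\boldsymbol x_j)\|$, and let $\theta_j(z)$ be the angle between $G(z)$ and $u_j$. By the triangle inequality, the closed sets $E_j=\{\theta_j\le1/8\}$ are disjoint.

*Step 2: a weight with a pole at each point.* On the open set $\{\theta_j<\pi/2\}$, the map $V_j=G/\langle G,u_j\rangle-u_j$ is holomorphic and $\|V_j\|=\tan\theta_j$. Moreover,
$$
\log\|G\|=\log|\langle G,u_j\rangle|+\omega(\log\|V_j\|),\qquad \omega(t)=\tfrac12\log(1+e^{2t}).\tag{3}
$$
Let $t_0=\log\tan(1/8)$. Let $\tilde\omega$ equal $\omega$ on $[t_0,\infty)$, and equal the tangent line of $\omega$ at $t_0$ on $(-\infty,t_0]$. Then $\tilde\omega$ is convex and increasing, and $\tilde\omega\le\omega$. The slope of the tangent is $\kappa=\sin^2(1/8)>1/65$.

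Replacing $\omega$ by $\tilde\omega$ on the right of (3) gives a plurisubharmonic function $\Psi_j$ on $\{\theta_j<\pi/2\}$. It equals $\log\|G\|$ outside $E_j$. Define $\Psi=\Psi_j$ on each $E_j$, and $\Psi=\log\|G\|$ elsewhere. Near every point, $\Psi$ agrees with one of these plurisubharmonic functions, so it is plurisubharmonic on $\mathbb C^d$. It is finite and continuous away from the points $\boldsymbol x_j$, and
$$
\Psi(z)\le M\log(1+|z|)+O(1)\ \text{ on }\mathbb C^d,\qquad
\Psi(z)\le\kappa\log|z-\boldsymbol x_j|+O(1)\ \text{ near }\boldsymbol x_j.\tag{4}
$$

*Step 3: interpolation.* Choose a smooth compactly supported function $\chi$ that is constant near each $\boldsymbol x_j$, with the prescribed value there. Apply (2) with $\alpha=\bar\partial\chi$ and $\psi=130d\,\Psi$. The right side is finite, because $\alpha$ vanishes near the poles.

The function $P=\chi-v$ is entire, and $v$ is holomorphic near each $\boldsymbol x_j$. Since $130d\kappa>2d$, (4) shows that $e^{-\psi}$ is not integrable near $\boldsymbol x_j$. Therefore $v(\boldsymbol x_j)=0$, and $P$ takes the prescribed values.

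By (2) and (4),
$$
\int|P|^2(1+|z|)^{-130dM-4}<\infty .
$$
The homogeneous parts of $P$ are orthogonal on every sphere about the origin. A nonzero part of degree $n$ must therefore satisfy $2n-130dM-4<-2d$, which gives $n\le65dM$. $\blacksquare$

**Proof of Theorem 1**

Consider the subspaces of $\mathbb C^N$
$$
U=\{(p(\boldsymbol x_i))_i:\deg p\le dk\},\qquad U'=\{(a_i\,p(\boldsymbol x_i))_i:\deg p\le(d+1)k\}.
$$
Lemma 1 gives $r'(S)\le(1+1/d)^dr(S)\le3r(S)$, and $U$ contains the constant vector. Take $\mathsf D,\Pi,\Pi'$ from Lemma 2. Write $\tau_j=\Pi_{jj}>0$ and $\tau_j'=\Pi'_{jj}\le4\tau_j$.

Let $b_j=\Pi e_j/\sqrt{\tau_j}$, where $e_j$ is the $j$th coordinate vector. This is a unit vector in $\mathsf DU$, with $b_j(j)=\sqrt{\tau_j}$ and $|b_j(i)|\le\sqrt{\tau_i}$ for all $i$. Define
$$
v_j(i)=a_if_j(\boldsymbol x_i)\,b_j(i).
$$
Then $v_j\in\mathsf DU'$, $\|v_j\|\le1$ and $|v_j(j)|=\sqrt{\tau_j}$. In particular, $\tau_j\le\tau'_j$ for every $j$.

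Put $u_j=\Pi'e_j/\sqrt{\tau'_j}$, which is a unit vector. For $i<j$,
$$
|\langle v_j,u_j\rangle|=\sqrt{\tau_j/\tau'_j}\ge\tfrac12,\qquad
|\langle v_j,u_i\rangle|=\frac{|v_j(i)|}{\sqrt{\tau'_i}}\le\tfrac14\sqrt{\tau_i/\tau'_i}\le\tfrac14 .
$$
Write $u_j=\lambda u_i+y$, with $y\perp u_i$ and $|\lambda|\le1$. The two inequalities give $\|y\|\ge1/4$. Hence the angle between $u_i$ and $u_j$ is at least $\arcsin(1/4)>1/4$.

Choose polynomials of degree at most $(d+1)k$ whose images in $\mathsf DU'$ form an orthonormal basis, and let $G$ be the map with these components. Then $G(\boldsymbol x_j)$ is a positive multiple of the complex conjugate of the coordinate vector of $u_j$ in that basis. The vectors $G(\boldsymbol x_j)$ therefore have the same pairwise angles as the $u_j$. Lemma 3 gives interpolation in degree $65d(d+1)k\le130d^2k$. $\blacksquare$

**Proof of Corollary 1**

Start with the empty set. Suppose that some $f$ of degree at most $m$ has $\max_\Omega|f|=1$ and $|f|\le1/4$ on the current set. Then add a point at which $|f|=1$. By Theorem 1 with $a_i=1$, and by Lemma 1, this process ends after at most $l(130d^2m)\le(130d^2)^dl(m)$ steps. The final set has the required property. $\blacksquare$

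**Proof of Lemma 4**

The formula $\varphi_n(\sin^2\theta)=\sin^2(n\theta)/(n^2\sin^2\theta)$ defines a polynomial of degree $n-1$. It is nonnegative on $[0,1]$, and $\varphi_n(0)=1$. When $\sin n\theta\ne0$, the identity $n^2\csc^2(n\theta)=\sum_{k=0}^{n-1}\csc^2(\theta+k\pi/n)$ gives
$$
\frac1{\varphi_n(\sin^2\theta)}=1+\sin^2\theta\sum_{k=1}^{n-1}\csc^2(\theta+k\pi/n).
$$
Two of the numbers $\theta+k\pi/n$, $0\le k<n$, lie within $\pi/n$ of a multiple of $\pi$. At least one of them has $k\neq0$. The last sum is therefore at least $n^2/\pi^2$. $\blacksquare$

**Proof of Lemma 5**

Put $n_k=\lceil\pi L/k\rceil$ and
$$
q(t)=\Big(1+\frac{u'(0)\,t}2\Big)^2\prod_{k=1}^{\lfloor L\rfloor}\varphi_{n_k}(t^2)^6 .
$$
Then $q\ge0$, $q(0)=1$ and $\deg q\le2+12\pi L(1+\log L)$. By Lemma 4, $\varphi_{n_k}(t^2)\le(1+L^2t^2/k^2)^{-1}$ for $|t|\le1$.

Suppose that $L|t|\le1$. Keeping only $k=1$ in the product gives
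$$
q(t)\le e^{u'(0)t}(1+L^2t^2)^{-6}\le e^{u'(0)t-L^2t^2/2}\le e^{u(t)} .
$$
Suppose instead that $L|t|>1$. At least $L|t|/2$ indices satisfy $k\le L|t|$, and each contributes a factor of at most $2^{-6}$. Hence
$$
q(t)\le e^{L|t|}\,2^{-3L|t|}\le e^{-L|t|}\le e^{u(t)}.\qquad\blacksquare
$$

**Proof of Proposition 1**

Normalize the functions in Definition 1 so that $s_j(\boldsymbol x_j)=1$.

(i) Write $s_j=wf_j$, and put $n=\lceil2/\varepsilon\rceil\le3/\varepsilon$. Since $(1-\varepsilon)^n<1/4$, Theorem 1 applies to the polynomials $f_j^n$ with $a_i=w(\boldsymbol x_i)^n$. Together with Lemma 1, it gives
$$
N\le l(260d^2mn)\le(780d^2/\varepsilon)^d\,l(m).
$$

(ii) Fix $j$, and consider one term $W(\eta)f$ of $s_j$. Put $\eta_0=\eta(\boldsymbol x_j)$, and take $J$ and $R$ from Definition 2. Apply Lemma 5 to
$$
u(t)=\log W(\eta_0+Rt)-\log W(\eta_0),\qquad t\in(J-\eta_0)/R .
$$
On $\Omega$, the polynomial $W(\eta_0)\,q\big((\eta-\eta_0)/R\big)f$ lies between $0$ and $W(\eta)f$. It equals $W(\eta)f$ at $\boldsymbol x_j$.

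Summing over the terms gives a polynomial $p_j$ of degree at most $CmL\log L$, with $0\le p_j\le s_j\le1$ on $\Omega$ and $p_j(\boldsymbol x_j)=1$. Let $n=\lceil6/\sqrt\varepsilon\rceil$. By Lemma 4, the polynomial $\varphi_n(1-p_j)$ lies in $[0,1]$ on $\Omega$ and equals $1$ at $\boldsymbol x_j$. At the earlier points it is at most $(1+36/\pi^2)^{-1}<1/4$. Its degree is at most $CmL\log L/\sqrt\varepsilon$. Theorem 1 with $a_i=1$ and Lemma 1 complete the proof. $\blacksquare$

**Proof of Theorem 2**

Suppose that the algorithm does not stop at stage $r$. By Steps 2 and 3,
$$
\max_{\mathcal X^r}s(\cdot,\xi^r)\le\frac{1-\varepsilon}{1-\varepsilon/2}\max_{\mathcal C}s(\cdot,\xi^r)\le\Big(1-\frac\varepsilon2\Big)\max_{\mathcal C}s(\cdot,\xi^r).
$$
The maximum over $\mathcal C$ is positive and is attained at the new point. All points added earlier lie in $\mathcal X^r$. The added points therefore form an $(\varepsilon/2)$-peak sequence on the region $\mathcal C$.

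The sensitivities belong to $\mathcal K_w$ in case (i) and to $\mathcal K_L$ in case (ii). Apply Proposition 1 on $\mathcal C$, and use $l_{\mathcal C}(m)\le l(m)$. $\blacksquare$

**Proof of Theorem 3**

Let $\mathcal K$ be $\mathcal K_L$ in case (i) and $\mathcal K_w$ in case (ii). Let $\mathcal C$ consist of the points of a longest $\varepsilon$-peak sequence for $\mathcal K$. Proposition 1 bounds its size. Since the sequence cannot be extended,
$$
\max_{\mathcal C}s\ge(1-\varepsilon)\max_\Omega s\qquad\text{for all }s\in\mathcal K .
$$

Fix $\boldsymbol x\in\Omega$. The set $\{s|_{\mathcal C}:s\in\mathcal K,\ s(\boldsymbol x)=1\}$ is a nonempty convex subset of $\mathbb R^{\mathcal C}$. It does not meet the open convex set of vectors whose coordinates are all below $1-\varepsilon$. A separating functional has nonnegative coefficients, because the latter set is unbounded below in each coordinate. Normalizing it gives a probability vector $\nu_{\boldsymbol x}$ on $\mathcal C$ with
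$$
\sum_{\boldsymbol y\in\mathcal C}\nu_{\boldsymbol x}(\boldsymbol y)\,s(\boldsymbol y)\ge(1-\varepsilon)\,s(\boldsymbol x)\qquad\text{for all }s\in\mathcal K .
$$

Given $\xi$, put $\xi'=\sum_i\lambda_i\nu_{\boldsymbol x_i}$. For every model concerned and every vector $\boldsymbol u$, the function $w\,(\boldsymbol u^T\boldsymbol g)^2$ belongs to $\mathcal K$. Applying the last inequality to it proves (1). $\blacksquare$

**Proof of Theorem 4**

Fix $\boldsymbol x_0\in\Omega$. Put $n=\lfloor m/2\rfloor+1$ and $p(\boldsymbol x)=\varphi_n(\|\boldsymbol x-\boldsymbol x_0\|^2/\Delta^2)$. This polynomial has degree at most $m$, equals $1$ at $\boldsymbol x_0$, and lies in $[0,1]$ on $\Omega$. For $\boldsymbol y\in\Omega$ and $\varepsilon\le1/2$, Lemma 4 gives
$$
p(\boldsymbol y)^2\ge1-\varepsilon\quad\Longrightarrow\quad\|\boldsymbol y-\boldsymbol x_0\|\le\frac{\pi\Delta\sqrt{2\varepsilon}}n\le\frac{9\Delta\sqrt\varepsilon}m.\tag{5}
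$$

(i) We may take $w=1$. Let $\xi_0$ be a nonsingular design, and put $F=(1-t)\delta_{\boldsymbol x_0}+t\xi_0$ with $0<t<1$. The design $(1-\sqrt t)\delta_{\boldsymbol x_0}+\sqrt t\,\xi_0$ has
$$
\mathrm{EI}\le(1-\sqrt t)^{-1}+l\sqrt t .
$$
For any nonsingular design $\xi$ on $\mathcal C$, the Cauchy–Schwarz inequality gives
$$
\mathrm{EI}(\xi)\ge(1-t)\,\boldsymbol g(\boldsymbol x_0)^T\mathsf I(\xi)^{-1}\boldsymbol g(\boldsymbol x_0)\ge\frac{1-t}{\int p^2\,\mathrm d\xi}\ge\frac{1-t}{\max_{\mathcal C}p^2}.
$$
Letting $t\to0$ shows that $\max_{\mathcal C}p^2\ge1-\varepsilon$. Since $\boldsymbol x_0$ was arbitrary, (5) shows that the balls of radius $9\Delta\sqrt\varepsilon/m$ about the points of $\mathcal C$ cover $\Omega$. Comparing volumes proves (i).

(ii) Let $m'\ge m/2$ be the largest odd integer not exceeding $m$, and let $T_{m'}$ be the Chebyshev polynomial. For $k=1,\dots,d$, put
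$$
\eta_k(\boldsymbol x)=\frac L2\,T_{m'}\Big(\frac{x_k-x_{0,k}}\Delta\Big).
$$
With the full basis, these predictors define logistic models in $\mathcal M(m,L)$. Their weights satisfy $4W(\eta_k)=1-\tanh^2(\eta_k/2)$, and $\eta_k(\boldsymbol x_0)=0$.

Apply (1) to the one-point design at $\boldsymbol x_0$, test it against the coefficient vector of $p$, and sum over $k$. Some $\boldsymbol y\in\mathcal C$ then satisfies
$$
p(\boldsymbol y)^2\sum_{k=1}^d\big(1-\tanh^2(\eta_k(\boldsymbol y)/2)\big)\ge(1-\varepsilon)d .
$$
It follows that $p(\boldsymbol y)^2\ge1-\varepsilon$ and $\sum_k\tanh^2(\eta_k(\boldsymbol y)/2)\le d\varepsilon\le1/81$. The second inequality implies $\sum_k\eta_k(\boldsymbol y)^2\le16d\varepsilon$.

By (5), $\|\boldsymbol y-\boldsymbol x_0\|\le\Delta/m$. For $|t|\le1/m$ we have $|T_{m'}(t)|=|\sin(m'\arcsin t)|\ge m|t|/\pi$. Therefore
$$
\|\boldsymbol y-\boldsymbol x_0\|\le\frac{8\pi\Delta\sqrt{d\varepsilon}}{mL}\le\frac{26\Delta\sqrt{d\varepsilon}}{mL}.
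$$
The same covering argument proves (ii). $\blacksquare$

**Proof of Theorem 5**

*Step 1: reduction to linear programs.* Let $\mathcal C\subset\mathbb R^d$ be finite, and consider the subsets $\mathcal X\subset\mathcal C$ that contain all coordinate vectors. Put
$$
P(\mathcal X)=\{y:|a^Ty|\le1\text{ for all }a\in\mathcal X\},
$$
and let $y(\mathcal X)$ be the lexicographically largest point of this polytope. It is a vertex. Choose $0<\tau\le10^{-3}$ so small that, with $\boldsymbol c=(1,\tau,\tau^2,\dots)^T$, each $y(\mathcal X)$ is the unique maximizer of $\boldsymbol c^Ty$ on $P(\mathcal X)$. Write $V(\mathcal X)$ for the maximum. By the dual form of Elfving's theorem (Elfving, 1952),
$$
\inf_\xi\boldsymbol c^T\mathsf I(\xi)^{-1}\boldsymbol c=V(\mathcal X)^2,
$$
where the infimum is over nonsingular designs on $\mathcal X$.

Take $\mathsf A=\boldsymbol c\boldsymbol c^T+\delta\,\mathrm{Id}$, which is the moment matrix of the uniform measure on an ellipsoid. Let $\Omega$ be any compact set containing this ellipsoid and $\mathcal C$. Let $\mathsf I$ be the information matrix of an optimal design on $\mathcal X$, and let $\mathrm{EI}_\delta$ be its criterion value. Then $\mathrm{EI}_\delta\to V(\mathcal X)^2$ as $\delta\to0$.

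Put $\mathsf N_\delta=\mathsf I^{-1}\mathsf A\,\mathsf I^{-1}/\mathrm{EI}_\delta$. The equivalence theorem gives $a^T\mathsf N_\delta a\le1$ on $\mathcal X$, so these positive semidefinite matrices are bounded. Also
$$
\boldsymbol c^T\mathsf N_\delta\boldsymbol c\ge\frac{(\boldsymbol c^T\mathsf I^{-1}\boldsymbol c)^2}{\mathrm{EI}_\delta}\ge\frac{V(\mathcal X)^4}{\mathrm{EI}_\delta}.
$$

Let $\mathsf N$ be a limit point as $\delta\to0$, and put $y=\mathsf N\boldsymbol c/\sqrt{\boldsymbol c^T\mathsf N\boldsymbol c}$. Since $\mathsf N\succeq yy^T$, we have $y\in P(\mathcal X)$. Moreover $\boldsymbol c^Ty\ge V(\mathcal X)$, so $y=y(\mathcal X)$. The positive semidefinite matrix $\mathsf N-yy^T$ annihilates every $a\in\mathcal X$ with $|a^Ty|=1$. These vectors span $\mathbb R^d$, because $y$ is a vertex. Hence $\mathsf N=yy^T$.

There are finitely many sets $\mathcal X$. For small $\delta$, every point added by the algorithm therefore maximizes $|a^Ty(\mathcal X)|$ over $a\in\mathcal C$.

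*Step 2: the pool.* Let $n$ be the largest integer with $1+n(K+1)\le d$, where $K=12(n+1)$. Then $n$ has order $\sqrt d$. To each binary string $\sigma$ of length $1,\dots,n$, assign a word $E(\sigma)\in\{0,1\}^K$ so that any two words differ in at least $K/4$ positions. Random words have this property with positive probability, by Hoeffding's inequality and $4^{n+1}e^{-K/8}<1$.

Name the coordinates of $y$, in order,
$$
y_0,\ u_1,\ z_1,\ u_2,\ z_2,\ \dots,\ u_n,\ z_n .
$$
Each $u_j$ is a scalar and each $z_j$ is a block of $K$ coordinates. Unused coordinates come last. Let $Q$ be the set where $y_0=1$ and all other coordinates lie in $[0,1]$.

For $b\in\{0,1\}$, read $|t-b|$ as the affine function $t$ or $1-t$. Put $D_\emptyset=0$. For $\sigma$ of length $j\ge1$, put
$$
D_\sigma(y)=\frac4K\sum_{t=1}^K|z_{j,t}-E(\sigma)_t| .
$$
For $1\le j\le n$ and each string $\sigma$ of length $j-1$, define two kinds of affine function:

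- a *digit cut* $v_\sigma=u_j-D_\sigma$, with multiplier $\gamma=\frac15+\frac j{20n}$;
- for each $b\in\{0,1\}$ and each $t$ with $E(\sigma b)_t=0$, a *write cut* $v_{\sigma,b,t}=z_{j,t}-D_\sigma-|u_j-b|$, with multiplier $\gamma=\frac25$.

Identify a cut $v$ with the vector $a$ for which $a^Ty=1+\gamma v(y)$ whenever $y_0=1$. On $Q$ we have $-5\le v\le1$, and hence $a^Ty\ge-1$.

The pool consists of the cuts, the coordinate vectors, the origin, and $a^*=\frac65e_0$, where $e_0$ is the coordinate vector of $y_0$. The starting set consists of the coordinate vectors and the origin.

*Step 3: the counter.* Suppose that $a^*\notin\mathcal X$. Each inequality $v\le0$ bounds one coordinate from above by a function of earlier coordinates, and that function is nonnegative on $Q$. Set $y_0=1$, and set each later coordinate in turn to the minimum of $1$ and its bounds from $\mathcal X$. The resulting point lies in $Q$ and satisfies all constraints. It is therefore $y(\mathcal X)$.

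Define the *state* $\sigma\in\{0,1\}^n$ recursively: $\sigma_j=0$ if the digit cut $v_{\sigma_1\cdots\sigma_{j-1}}$ lies in $\mathcal X$, and $\sigma_j=1$ otherwise. Call block $j$ *complete* if $z_j=E(\sigma_1\cdots\sigma_j)$ at $y(\mathcal X)$.

Suppose that the blocks before $j$ are complete. Then $D_{\sigma_1\cdots\sigma_{j-1}}=0$, while $D_{\sigma'}\ge1$ for every other string $\sigma'$ of that length. It follows that $u_j=\sigma_j$. It also follows that $z_{j,t}=0$ if the write cut $v_{\sigma_1\cdots\sigma_{j-1},\sigma_j,t}$ exists and lies in $\mathcal X$, and that $z_{j,t}=1$ otherwise. There are now two cases.

*Some block is incomplete.* The first such block has a write cut with $v=1$, and so with $a^Ty=7/5$. Every pool point other than a write cut has $|a^Ty|\le5/4$. The algorithm therefore adds a write cut, and the state does not change.

*All blocks are complete.* The only cuts with $v>0$ are the digit cuts $v_{\sigma_1\cdots\sigma_{j-1}}$ with $\sigma_j=1$. These have $v=1$ and $a^Ty>6/5$. If $\sigma\ne0\cdots0$, the algorithm adds the one with the largest $j$.

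In the second case, the new state begins with $\sigma_1\cdots\sigma_{j-1}0$. The states decrease lexicographically, and each digit cut in $\mathcal X$ is indexed by a prefix of a state already visited. Hence no such index begins with $\sigma_1\cdots\sigma_{j-1}0$. The new state is therefore $\sigma_1\cdots\sigma_{j-1}01\cdots1$, which is the old state minus one in binary.

The initial state is $1\cdots1$. Thus $a^*$ is not among the first $2^n-1$ points added.

*Step 4: efficiency.* While $a^*\notin\mathcal X$, we have $y(\mathcal X)\in Q$, so $V(\mathcal X)\ge1$. On the full pool, $V(\mathcal C)\le5/6+\tau/(1-\tau)$. As $\delta\to0$, the efficiency of the optimal design on $\mathcal X$ relative to $\mathcal C$ tends to
$$
V(\mathcal C)^2/V(\mathcal X)^2<0.7 .
$$
For small $\delta$, the efficiency is therefore below $0.7$ at each of these stages. Since $\varepsilon\le0.3$, the algorithm cannot stop at any of them. It makes at least $2^n-1\ge2^{c\sqrt d}$ iterations. $\blacksquare$
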